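\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\wb}{\bm w}
\newcommand{\xb}{\bm x}
\newcommand{\zb}{\bm z}
\newcommand{\eb}{\bm e}
\newcommand{\Rd}{\mathbb R}
\newcommand{\Ed}{\mathbb E}

\title{A Short Proof of the Magnitude and Angle Bounds\\ for Single ReLU Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Sim and Ye studied gradient flow on a deep ReLU network of width one with spherically symmetric inputs. Their main result is that a balanced flow converges to the target, with two-sided bounds on its magnitude $\norm{\wb(t)}$ and its angle $\varphi(t)$. We give a short, self-contained proof that covers all depths at once. The key is that the flow can be solved: for a network with $m+1$ layers, $\norm{\wb}^{-(m+1)}$ obeys a \emph{linear} differential equation in $\varphi$, with integrating factor $(\varphi/\sin\varphi)^{m+1}$. Its solution is a weighted average, from which existence for all time, boundedness and convergence can be read off. The same formula gives the exact convergence rate and shows that the magnitude turns at most once.
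\end{abstract}

\section{Introduction}

A single ReLU neuron is among the smallest models whose training is a nonconvex problem, and it has become a test case for the analysis of gradient methods \citep{tian,brutzkus,yehudai}. It is also the starting point for work on several neurons \citep{xu,li}.

A recurring idea in this area is to follow the length and the direction of the weight separately. For one layer, \citet{yehudai} combine the monotonicity of the angle with a lower bound on the correlation between the gradient and the error. For two layers with Gaussian inputs and arbitrary imbalance, \citet{wang} starts from the radial and directional equations of \citet{kunin}, finds an invariant region, and identifies the limit by contradiction. For balanced networks of any depth, \citet{lee} obtain global convergence together with upper and lower bounds on the magnitude and the angle. These three assertions (their Theorems 3.7--3.9, and Theorems 3.2--3.4 for one layer) are what we call their \emph{main theorem}.

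The proof of \citet{lee} diagonalizes a truncated Gaussian covariance matrix, shows that the hidden weights keep their signs, invokes the balancedness theorem of \citet{du}, and extracts a planar system from a vector equation. It then passes to the limit $t\to\infty$ in that system. This last step presupposes that the magnitude has a nonzero limit, so a further argument is needed to complete it.

All of these proofs estimate a trajectory that is not known. In this paper we write the trajectory down, and uniqueness of solutions identifies it with the gradient flow. This removes the need for a sign lemma, a conservation law, an invariant region and a continuation argument. The limit is found by one use of l'H\^opital's rule, and one scalar integral replaces the covariance matrix.

The paper contributes the following.
\begin{itemize}
\item We solve the flow by quadratures at every depth and deduce the main theorem at full strength (Theorems~\ref{thm:conv}--\ref{thm:angle}). Their proofs use only Lemma~\ref{lem:kernel}, Proposition~\ref{prop:system}, calculus, and the Picard--Lindel\"of theorem.
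\item We show that the one-layer flow is a radially rescaled straight line (Proposition~\ref{prop:line}). We also find the exact rate at every depth and decide, for this flow, the two-phase conjecture of \citet{lee} (Corollary~\ref{cor:sharp}).
\item We give a short proof of their separate result that compares a scalar flow with gradient descent (Theorem~\ref{thm:gd}).
\end{itemize}
The planar system, the comparison equation for the magnitude, and the argument for the angle bounds are due to \citet{lee}. Looking for a solution with equal weights in all layers goes back to work on linear networks by \citet{saxe}. The new ingredient is the solution formula \eqref{eq:mean}, which we have not found in earlier work, even for one layer.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Vectors are in boldface, $\norm{\cdot}$ is the Euclidean norm, and $\sigma(x)=\max\{0,x\}$. A dot is a derivative in time. We put
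\[
h(\varphi):=\frac{\sin\varphi-\varphi\cos\varphi}{\pi},
\qquad\text{so that}\qquad
h'(\varphi)=\frac{\varphi\sin\varphi}{\pi}.
\]
Thus $h$ increases strictly from $0$ to $1$ on $[0,\pi]$.

\paragraph{Data distribution.}
The input $\xb\in\Rd^d$, $d\ge2$, has any spherically symmetric law with $\Ed[\xb\xb^\top]=\bm I$, for example the standard Gaussian. A different variance only rescales time. We need one expectation, the arc-cosine kernel of \citet{cho}; see \citet{tsuchida} for non-Gaussian laws.

\begin{lemma}\label{lem:kernel}
If the unit vectors $\eb,\eb^*$ make the angle $\pi-\varphi$, then $\Ed[\sigma(\eb^\top\xb)\sigma(\eb^{*\top}\xb)]=\frac12h(\varphi)$.
\end{lemma}
\begin{proof}
In a plane containing both vectors, take coordinates with $\eb=(0,1)$ and $\eb^*=(\sin\varphi,-\cos\varphi)$. The projection of $\xb$ is distributed as $\rho(\cos\alpha,\sin\alpha)$, where $\alpha$ is uniform and independent of $\rho\ge0$, and $\Ed\rho^2=2$. The two inner products are $\rho\sin\alpha$ and $\rho\sin(\varphi-\alpha)$. Both sines are positive exactly when $0<\alpha<\varphi$, so the expectation is
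\[
\frac1{2\pi}\int_0^\varphi 2\sin\alpha\,\sin(\varphi-\alpha)\,d\alpha
=\frac1{2\pi}\int_0^\varphi\big(\cos(2\alpha-\varphi)-\cos\varphi\big)\,d\alpha
=\tfrac12h(\varphi).\qedhere
\]
\end{proof}

\paragraph{Training detail.}
Fix $m\ge0$. The network with $m+1$ layers is $f(\xb)=v_1\sigma(v_2\cdots\sigma(v_m\sigma(\wb^\top\xb))\cdots)$, which means $\sigma(\wb^\top\xb)$ when $m=0$. The target $f^*$ has the same form, with $\norm{\wb^*}=v_1^*=\dots=v_m^*=:v^*>0$. Let $\theta$ be the angle between $\wb$ and $\wb^*$, and set
\[
\varphi:=\pi-\theta,\qquad a:=\norm{\wb}v_1\cdots v_m,\qquad a^*:=(v^*)^{m+1}.
\]
Let $\Omega$ be the open set of parameters where every $v_k>0$ and $\wb\notin\Rd\wb^*$. On $\Omega$ we have $f(\xb)=a\,\sigma(\wb^\top\xb/\norm{\wb})$, so Lemma~\ref{lem:kernel} evaluates the loss:
\begin{equation}\label{eq:loss}
L:=\tfrac12\Ed\big[(f(\xb)-f^*(\xb))^2\big]=\tfrac14\big(a^2-2aa^*h(\varphi)+(a^*)^2\big).
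\end{equation}

\paragraph{Gradient method.}
Gradient flow is the system $\dot\wb=-\partial L/\partial\wb$, $\dot v_k=-\partial L/\partial v_k$. The value assigned to $\sigma'(0)$ plays no role on $\Omega$, since $\wb^\top\xb\neq0$ almost surely on $\{\xb\ne\bm0\}$. As $L$ is smooth on $\Omega$, a solution that stays in $\Omega$ is the only solution with its initial value. Throughout Section~\ref{sec:flow} we make the assumptions of \citet{lee}:
\[
\norm{\wb(0)}=v_1(0)=\dots=v_m(0)=:v_0>0,\qquad \varphi_0:=\varphi(0)\in(0,\pi).
\]
Let $H$ be the open half-plane that contains $\wb(0)$ and is bounded by the line $\Rd\wb^*$. Then $(\norm{\wb},\varphi)$ are polar coordinates on $H$.

\section{Dynamics of gradient flow}\label{sec:flow}

We first check that it suffices to exhibit a solution of a planar system.

\begin{proposition}[The planar system]\label{prop:system}
Suppose that $v:[0,\infty)\to(0,\infty)$ and $\varphi:[0,\infty)\to(0,\pi)$ start at $v_0$ and $\varphi_0$ and satisfy
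\begin{align}
\dot v&=\tfrac12v^m\big(a^*h(\varphi)-v^{m+1}\big),\label{eq:v}\\
\dot\varphi&=\tfrac12a^*v^{m-1}h'(\varphi).\label{eq:phi}
\end{align}
Then the gradient flow is given by $v_1=\dots=v_m=v$ and the point $\wb\in H$ with polar coordinates $(v,\varphi)$.
\end{proposition}
\begin{proof}
The gradients of $\norm{\wb}$ and $\varphi$ lie in the span of $\wb$ and $\wb^*$. They are orthogonal and have lengths $1$ and $1/\norm{\wb}$. Hence, for a curve with $\wb\in H$, the flow equations are equivalent to
\[
\frac{d}{dt}\norm{\wb}=-\frac{\partial L}{\partial\norm{\wb}},\qquad
\dot v_k=-\frac{\partial L}{\partial v_k},\qquad
\dot\varphi=-\frac1{\norm{\wb}^2}\frac{\partial L}{\partial\varphi}.
\]
When all $m+1$ factors of $a$ equal $v$, the derivative of $a$ in each factor is $v^m$. By \eqref{eq:loss}, the first $m+1$ equations then all become \eqref{eq:v}, and the last becomes \eqref{eq:phi}. So the stated curve is a solution. It stays in $\Omega$, hence is the only one.
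\end{proof}

\subsection{Warm up: one layer}

The case $m=0$ shows why an exact solution can be expected. The general proof does not depend on it.

\begin{proposition}\label{prop:line}
Let $m=0$. Then $\zb:=\pi\wb/\varphi$ satisfies $\dot\zb=\frac12(\wb^*-\zb)$, so that
\[
\zb(t)=\wb^*+e^{-t/2}\Big(\frac{\pi}{\varphi_0}\wb(0)-\wb^*\Big).
\]
\end{proposition}
\begin{proof}
Define $\zb(t)$ by the displayed formula. It stays in $H$, and its polar coordinates $(\rho,\varphi)$ satisfy $\dot\rho=-\frac12(\rho+v^*\cos\varphi)$ and $\rho\dot\varphi=\frac12v^*\sin\varphi$. For $v:=\rho\varphi/\pi$ this gives $\dot v=\frac12(v^*h(\varphi)-v)$ and $\dot\varphi=v^*h'(\varphi)/(2v)$. Now apply Proposition~\ref{prop:system}.
\end{proof}

Along a straight line, the reciprocal of the radius obeys a linear differential equation in the polar angle. We now show that the same holds at every depth for the reciprocal of $v^{m+1}$.

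\subsection{Any number of layers}

\begin{theorem}[Global convergence]\label{thm:conv}
For every $m\ge0$, the gradient flow exists for all $t\ge0$ and has $\norm{\wb}=v_1=\dots=v_m=v$, where $(v,\varphi)$ solves \eqref{eq:v}--\eqref{eq:phi}. The angle $\varphi(t)$ increases strictly to $\pi$ and $v(t)\to v^*$, so $\wb(t)\to\wb^*$. Moreover, for $t>0$,
\begin{equation}\label{eq:range}
\min\big\{v_0,\;v^*h(\varphi_0)^{1/(m+1)}\big\}<v(t)<\max\{v_0,v^*\}.
\end{equation}
\end{theorem}
\begin{proof}
We construct the magnitude as a function $V(\varphi)$ on $[\varphi_0,\pi)$, and then recover time. Put
\[
y:=\Big(\frac{v^*}{V}\Big)^{m+1},\qquad
\mu:=\Big(\frac{\varphi}{\sin\varphi}\Big)^{m+1},
\qquad\text{and note that}\qquad
\frac{\mu'}{\mu}=(m+1)\frac{h}{h'}>0.
\]
The quotient of \eqref{eq:v} by \eqref{eq:phi} is the first of the following equivalent equations:
\begin{equation}\label{eq:linear}
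\frac{V'}{V}=\frac{h-1/y}{h'}
\quad\Longleftrightarrow\quad
y'=(m+1)\frac{1-hy}{h'}
\quad\Longleftrightarrow\quad
(\mu y)'=\frac{\mu'}{h}.
\end{equation}
With $y_0:=(v^*/v_0)^{m+1}$, we therefore \emph{define} $V$ by
\begin{equation}\label{eq:mean}
\boxed{\ \Big(\frac{v^*}{V(\varphi)}\Big)^{m+1}=y(\varphi):=
\frac1{\mu(\varphi)}\bigg(\mu(\varphi_0)\,y_0+\int_{\varphi_0}^{\varphi}\frac{\mu'(s)}{h(s)}\,ds\bigg).\ }
\end{equation}
Since $\mu(\varphi)=\mu(\varphi_0)+\int_{\varphi_0}^\varphi\mu'$, this is a weighted average of $y_0$ and of the numbers $1/h(s)\in(1,1/h(\varphi_0))$. So $V(\varphi)$ lies in the range \eqref{eq:range} for $\varphi>\varphi_0$. As $\varphi\to\pi$ we have $\mu\to\infty$, and l'H\^opital's rule gives $y\to1/h(\pi)=1$, that is, $V\to v^*$.

Next define
\begin{equation}\label{eq:time}
t(\varphi):=\int_{\varphi_0}^{\varphi}\frac{2\,ds}{a^*V(s)^{m-1}h'(s)}.
\end{equation}
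Here $V$ lies between positive constants and $0<h'(s)\le\pi-s$, so $t(\varphi)$ increases strictly from $0$ to $\infty$. Its inverse $\varphi(t)$ is thus defined on $[0,\infty)$ and increases strictly to $\pi$. With $v(t):=V(\varphi(t))$, equation \eqref{eq:phi} holds by \eqref{eq:time}, and then \eqref{eq:v} holds by \eqref{eq:linear}. By Proposition~\ref{prop:system}, this is the gradient flow.
\end{proof}

The remaining two assertions follow from $\varphi_0<\varphi(t)<\pi$. For $0\le\varepsilon<1$, let $u(t;\varepsilon)$ solve \eqref{eq:v} with $h$ frozen at $1-\varepsilon$:
\begin{equation}\label{eq:u}
\dot u=P(u):=\tfrac12u^m(b-u^{m+1}),\qquad u(0)=v_0,\qquad b:=(1-\varepsilon)a^*.
\end{equation}
It stays between $v_0$ and $b^{1/(m+1)}$, so it exists for all $t\ge0$. Equation \eqref{eq:u} is linear in $u$ when $m=0$ and linear in $u^{-2}$ when $m=1$, which gives
\begin{equation}\label{eq:explicit}
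u=b\,(1-e^{-t/2})+v_0e^{-t/2}\quad(m=0),\qquad
u=\sqrt{\frac{b}{1-(1-b/v_0^2)\,e^{-bt}}}\quad(m=1).
\end{equation}
For larger $m$, \citet{lee} write the same function in hypergeometric notation; see Appendix~\ref{app:hyper}.

\begin{theorem}[Magnitude bounds]\label{thm:norm}
Let $\varepsilon_0:=1-h(\varphi_0)$. Then $u(t;\varepsilon_0)<\norm{\wb(t)}<u(t;0)$ for all $t>0$.
\end{theorem}
\begin{proof}
Since $P$ is a polynomial, $P(v)-P(u)=p(t)(v-u)$ with $p$ continuous. Subtracting \eqref{eq:u} from \eqref{eq:v} gives
\[
\frac d{dt}\Big[e^{-\int_0^tp}\,(v-u)\Big]=\tfrac12a^*v^m\,e^{-\int_0^tp}\,\big(h(\varphi)-(1-\varepsilon)\big).
\]
The bracket vanishes at $t=0$. For $t>0$, the right side is positive if $\varepsilon=\varepsilon_0$ and negative if $\varepsilon=0$.
\end{proof}

\begin{theorem}[Angle bounds]\label{thm:angle}
Let $r,R>0$ satisfy $r\le\norm{\wb(t)}\le R$ for all $t>0$; by \eqref{eq:range}, such numbers always exist. Let $\lambda$ be the smaller and $\Lambda$ the larger of $\frac12a^*r^{m-1}$ and $\frac12a^*R^{m-1}$, and put $\kappa:=\cot\frac{\varphi_0}2$. Then, for all $t>0$,
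\[
\pi-2\kappa\,e^{-\lambda\varphi_0t/\pi}<\varphi(t)<\pi-2\kappa\,e^{-\Lambda t}+\tfrac23\kappa^3e^{-3\Lambda t}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:phi}, for $t>0$,
\[
-\frac d{dt}\log\cot\frac\varphi2=\frac{\dot\varphi}{\sin\varphi}=\tfrac12a^*v^{m-1}\,\frac\varphi\pi\in\Big(\frac{\lambda\varphi_0}{\pi},\,\Lambda\Big).
\]
Integrating gives $\kappa e^{-\Lambda t}<\tan\frac{\pi-\varphi}2<\kappa e^{-\lambda\varphi_0t/\pi}$. Take arctangents and use $x-\frac13x^3<\arctan x<x$ for $x>0$.
\end{proof}

This completes the proof of the main theorem, with the original constants. The one-layer statements of \citet{lee} for small initialization are the limit $v_0\to0$ in \eqref{eq:explicit} and the choice $R=v^*$, which \eqref{eq:range} permits whenever $v_0\le v^*$.

Formula \eqref{eq:mean} also yields information that the bounds do not. The following is proved in Appendix~\ref{app:sharp}.

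\begin{corollary}\label{cor:sharp}
\textup{(i)} For every $m\ge0$, the product $\theta(t)\exp\big(\frac12(v^*)^{2m}t\big)$ has a finite positive limit as $t\to\infty$, and $v(t)-v^*=O(\theta(t))$.

\textup{(ii)} If $v_0^{m+1}\le a^*h(\varphi_0)$, then $v$ is strictly increasing. If $v_0^{m+1}>a^*h(\varphi_0)$ and $m\ge1$, then $v$ decreases strictly to a minimum below $v^*$ and increases strictly afterwards.

\textup{(iii)} If $m=0$, $\varphi_0=3\pi/4$ and $v_0\ge2v^*$, then $v$ is strictly decreasing for all time.
\end{corollary}

\citet[Section 5.2]{lee} conjecture that, from a large initialization, the magnitude first falls and then rises. For the flow considered here, this is therefore true with two or more layers and can fail with one.

\section{Relation to gradient descent}\label{sec:gd}

Independently of the main theorem, \citet[Theorem 4.1]{lee} compare a scalar flow $g(e^{-ct})$ with its discretization, with errors $O(T\eta^2)$ and $O(\eta)$. Both estimates follow from one observation: in one dimension the iterates lie on the trajectory, so only their times need to be compared.

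\begin{theorem}\label{thm:gd}
Let $F:\Rd\to\Rd$ be Lipschitz, and suppose that $w(t)=g(e^{-ct})$ solves $\dot w=F(w)$, where $c>0$ and $g\in C^1([0,1])$ is one-to-one. Let $w_0=g(1)$ and $w_{T+1}=w_T+\eta F(w_T)$. There is a constant $C$ such that, for all small $\eta>0$ and all $T\ge0$,
\[
\big|w_T-g\big((1-c\eta)^T\big)\big|\le C\,T\eta^2e^{-cT\eta/2}.
\]
In particular, the error is both $O(T\eta^2)$ and $O(\eta)$, uniformly in $T$.
\end{theorem}
\begin{proof}
Let $K$ be a Lipschitz constant of $F$, and let $\eta\max\{K,c\}\le\frac12$. Suppose $w_T=w(t_T)$. Then $F(w_T)\ne0$ by uniqueness, because $w$ is not constant. Between $w_T$ and $w_{T+1}$ we have $|F-F(w_T)|\le K\eta|F(w_T)|$. The flow therefore crosses this segment in a time between $\eta/(1+K\eta)$ and $\eta/(1-K\eta)$. By induction, $w_T=w(t_T)$ for all $T$, with $t_T=T(\eta+O(\eta^2))$.

Likewise $g((1-c\eta)^T)=w(s_T)$, where $s_T=-\frac Tc\log(1-c\eta)=T(\eta+O(\eta^2))$. Both times are at least $T\eta/2$, and $|\dot w(t)|\le c\max|g'|\,e^{-ct}$. The mean value theorem gives the bound.
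\end{proof}

The hypotheses of \citet{lee} for the $O(\eta)$ estimate imply ours. They make $F(g(x))=-cxg'(x)$ Lipschitz on the range of $g$, and $F$ can be extended by constants. Their $O(T\eta^2)$ estimate is stated with no condition on $F$, but some condition is needed. For $g(x)=(1-x)^2$ and $c=1$, we have $F(w)=2\sqrt w\,(1-\sqrt w)$ and the iterates stay at $0$. At $T=\lfloor1/\eta\rfloor$ the error then tends to $(1-e^{-1})^2$, while $T\eta^2\to0$.

\section{Conclusion}

With the angle as the independent variable, balanced training of a single ReLU neuron reduces to a first-order linear equation at every depth. Its solution \eqref{eq:mean} proves global convergence directly, and the magnitude and angle bounds each take one further integration.

\paragraph{Limitation and future work.}
Like the original theorem, our argument needs spherical symmetry, balanced initialization and the absence of biases. It also concerns continuous time. Gradient descent does not preserve balance exactly, and Theorem~\ref{thm:gd} is a scalar statement, so we make no claim about the discrete versions of the bounds in \citet{lee}. It would be interesting to know whether the rescaling $\wb\mapsto\pi\wb/\varphi$ simplifies the discrete dynamics as well.

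\appendix

\section{The hypergeometric form of the magnitude bounds}\label{app:hyper}

Let $m\ge2$ and $\beta:=\frac{1-m}{m+1}$, so that $\beta+1=\frac2{m+1}$. With $b$ as in \eqref{eq:u}, put
\[
\Phi(s):=\frac{s^{1-m}}{(m-1)b}\;{}_2F_1\Big(1,\beta;\beta+1;\frac{s^{m+1}}b\Big).
\]
Since ${}_2F_1(1,\beta;\beta+1;z)=\sum_{k\ge0}\frac{\beta}{\beta+k}z^k$, termwise differentiation for $0<s^{m+1}<b$ gives
\[
\Phi'(s)=-\frac1{b\,s^m}\sum_{k\ge0}\Big(\frac{s^{m+1}}b\Big)^k=-\frac1{2P(s)}.
\]
By analytic continuation, $\Phi'=-1/(2P)$ also holds for $s^{m+1}>b$ on any fixed branch. So \eqref{eq:u} integrates to $\Phi(u)-\Phi(v_0)=-t/2$, unless $v_0^{m+1}=b$, in which case $u$ is constant. This is the implicit equation in Theorem 3.8 of \citet{lee}. The term $\Phi(v_0)$ is printed there with $\varepsilon_0$ in place of $\varepsilon$; the initial condition $u(0)=v_0$ used in their proof requires $\varepsilon$.

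\section{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}

Write $A\asymp B$ if $A/B$ lies between positive constants for $\varphi\in[\varphi_0,\pi)$. With $\theta=\pi-\varphi$, the definitions give
\[
h'=\theta+O(\theta^2),\qquad h'\asymp\theta,\qquad 1/h-1\asymp\theta^2,\qquad
\mu\asymp\theta^{-m-1},\qquad\mu'\asymp\theta^{-m-2}.
\]

(i) By \eqref{eq:linear}, $(\mu(y-1))'=\mu'(1/h-1)\asymp\theta^{-m}$. Hence $\mu(y-1)=O(\theta^{-m})$, so $y-1=O(\theta)$ and $V-v^*=O(\theta)$. The integrand in \eqref{eq:time} is therefore $2(v^*)^{-2m}/(\pi-s)+O(1)$. It follows that $t+2(v^*)^{-2m}\log\theta$ has a finite limit.

(ii) Let $D:=\mu/h-\mu y$. By \eqref{eq:v}, $\dot v$ has the sign of $-D$. By \eqref{eq:linear},
\[
-D'=\mu h'/h^2\asymp\theta^{-m}.
\]
Thus $D$ is strictly decreasing, and it tends to $-\infty$ when $m\ge1$. Also $D(\varphi_0)>0$ exactly when $v_0^{m+1}>a^*h(\varphi_0)$. This gives both monotonicity statements. The minimum is below $v^*$ because $v$ afterwards increases strictly to $v^*$.

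(iii) For $m=0$ we have $\mu'/h=\pi/\sin^2\varphi$. Hence $\mu y=C_0-\pi\cot\varphi$, where $C_0=\mu(\varphi_0)y_0+\pi\cot\varphi_0$, and
\[
D=\frac{\varphi/h+\pi\cos\varphi}{\sin\varphi}-C_0\longrightarrow-1-C_0\qquad(\varphi\to\pi).
\]
For the stated initial values, $C_0\le\frac{3\sqrt2}8\pi-\pi<-1$. The decreasing function $D$ then has a positive limit, so $\dot v<0$ for all time.\qed

\end{document}
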